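# A Short Proof of a Corrected Convergence Theorem for the Bilevel Direct Search Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang and Lin stated that every limit point of their bilevel direct search method is Clarke stationary. We show that this is false as printed, and that it remains false under the assumptions their argument uses tacitly. We then give a short, self-contained proof of the same conclusion, for the same algorithms, for bounded runs on problems with a smooth, strongly convex lower level. The proof needs five conditions on the free parameters: accurate lower level polls that conform to the constraints, a positive forcing function, bounded and sufficiently dense upper level directions, tolerances that vanish faster than the steps, and either complete polling or strict step expansion. Explicit examples show that none of the five can be omitted.

**Key words:** *Leader-follower problem, direct search method, Clarke stationary point, inexact evaluation*

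## 1 Introduction

In a leader-follower problem, a model that goes back to von Stackelberg [14], one player optimizes while anticipating the optimal reaction of another. When both objectives are black boxes, that reaction can only be computed approximately, and the leader has to compare inexact values.

Several derivative free methods address this setting. Mersha and Dempe [9] analyzed direct search with exact reactions, and Conn and Vicente [4] used trust region methods at both levels. Zhang and Lin [15] nested one direct search inside another, with a geometrically decreasing inner tolerance. Later, Diouane et al. [5] proved approximate stationarity for a lower level oracle of fixed accuracy. Cesaroni, Liuzzi and Lucidi [2] treated a linesearch method with an oracle of adaptive accuracy, and proved stationarity of a limit point when the directions are dense along a subsequence converging to it.

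The main result of [15], Theorem 4.7, assumes a strictly convex lower level problem and a compact initial level set. It asserts that every limit point of the leader's iterates is Clarke stationary. **That statement is false, so it cannot be proved at its printed strength.** The argument in [15] passes from exact to computed decreases without comparing the tolerance with the step length. It also infers that the objective tends to $-\infty$ from infinitely many available decreases, although these may be summable or may never be taken. All our references are to the manuscript of February 12, 2012.

Our purpose is to prove the full conclusion, for every limit point, under a corrected set of hypotheses. The contributions are as follows.

(a) We prove the conclusion for bounded runs and a strongly convex lower level, under conditions (A1)–(A5) of Section 4. Boundedness and strong convexity are also used in [15], and (A1)–(A3) make explicit what is needed by the lemmas invoked there. Conditions (A4) and (A5) are additions.

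(b) The proof rests on one monotone quantity and one descent estimate at a single point. It needs no lemma that all step lengths tend to zero, no uniform aperture on compact sets, and no outside convergence theorem. It also avoids the preliminary analysis of tolerances and steps carried out in [2], the closest result known to us. The lower level error bound, which [2, 5] assume, is proved in a few lines.

(c) For each of (A1)–(A5) we give a counterexample that satisfies the other four conditions and all the printed hypotheses of [15, Theorem 4.7].

Section 2 describes the problem, and Section 3 recalls the algorithms. The convergence proof is in Section 4, and the counterexamples are in Section 5.

## 2 The Leader-Follower Problem

### 2.1 The model

The leader chooses $x\in\mathcal X\subset\mathbb R^n$ and the follower chooses $y\in\mathcal Y\subset\mathbb R^m$. The problem is

$$
\min_{x\in\mathcal X}\ \mathcal F(x):=F(x,y(x)),\qquad y(x):=\operatorname*{argmin}_{y\in\mathcal Y}f(x,y).
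$$

**Assumption 2.1** *The set $\mathcal X$ is closed, and $\mathcal Y$ is nonempty, compact and convex. The maps $F$ and $\nabla_y f$ are locally Lipschitz on $\mathbb R^n\times\mathbb R^m$. There is $\mu>0$ such that, for all $x$ in an open set containing $\mathcal X$,*

$$
\big(\nabla_yf(x,z)-\nabla_yf(x,y)\big)^T(z-y)\ge\mu\|z-y\|^2,\qquad y,z\in\mathcal Y. \tag{2.1}
$$

Inequality (2.1) is condition (C2) of [15], where it is said to follow from strict convexity. It has to be assumed. Indeed, $f=y^4/4-xy$ on $\mathcal Y=[-1,1]$ gives $y(x)=x^{1/3}$ near $0$, which is not Lipschitz.

### 2.2 Lipschitz continuity

The reaction $y(x)$ exists and is unique. Adding its optimality condition $\nabla_yf(x,y(x))^T(z-y(x))\ge0$ to (2.1) gives

$$
\nabla_yf(x,z)^T(z-y(x))\ge\mu\|z-y(x)\|^2,\qquad z\in\mathcal Y. \tag{2.2}
$$

The following fact is standard.

**Lemma 2.2** *Under Assumption 2.1, $y(\cdot)$ and $\mathcal F$ are locally Lipschitz near $\mathcal X$.*

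**Proof.** Put $z=y(x')$, so that $\nabla_yf(x',z)^T(z-y(x))\le0$. Subtracting this from (2.2) yields $\mu\|y(x')-y(x)\|\le\|\nabla_yf(x,z)-\nabla_yf(x',z)\|$. Both $\nabla_yf$ and $F$ are Lipschitz on bounded sets, and the claim follows. ■

Hence the Clarke derivative

$$
\mathcal F^o(x;d):=\limsup_{x'\to x,\ t\downarrow0}\frac{\mathcal F(x'+td)-\mathcal F(x')}{t}
$$

is finite, and it is continuous and positively homogeneous in $d$ [3, Proposition 2.1.1].

**Definition 2.3** *A point $x\in\mathcal X$ is (Clarke) stationary if $\mathcal F^o(x;d)\ge0$ for every feasible direction $d$, that is, for every $d$ with $x+td\in\mathcal X$ for all small $t>0$.*

## 3 Bilevel Direct Search Method

### 3.1 Direct search method

A direct search [7, 8] polls finitely many points around the current iterate. It moves if one of them is sufficiently better, and otherwise it shortens the step. The quality of a set $\mathcal D$ of directions is described by its cosine measure

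$$
\kappa(\mathcal D):=\min_{\|v\|=1}\ \max_{d\in\mathcal D}\ \frac{v^Td}{\|d\|}.
$$

For smooth functions with exact values, two mechanisms are known to make all limit points stationary. One is complete polling [8, 13]. It is analyzed by bounding the length of a path that leaves a ball, an argument that goes back to Thomas [12]. The other is strict expansion after each success; see [6, Lemma 2.5 and Theorem 2.2]. Audet [1] showed that pattern search can have nonstationary limit points in general.

We borrow both mechanisms and the exit argument. Absorbing summable errors into a monotone sequence is also a standard device, and tying the inner accuracy to the outer step appears in [2, 4]. What we add is their combination into one short argument for the inexact, nonsmooth method of [15].

### 3.2 Bilevel direct search algorithms

The forcing functions $\rho,\psi\ge0$ are continuous, nondecreasing and $o(t)$ as $t\downarrow0$. Each poll set is finite and contains a positive spanning set with lengths in $[\beta_m,\beta_M]$ at the lower level, or in $[\tau_m,\tau_M]$ at the upper level. Any further directions have length at least $\beta_m>0$ or $\tau_m>0$, respectively. The cosine measures are at least $\kappa_m>0$ and $\varrho_m>0$, respectively.

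**Algorithm 1 (lower level).** The input is $x$, a point $\bar y_0=y\in\mathcal Y$ and a tolerance $\epsilon>0$. Choose $\delta_0>\epsilon$. For $l=0,1,\dots$:

1. Choose a poll set $\bar{\mathcal D}_l$.
2. If some $d\in\bar{\mathcal D}_l$ satisfies $\bar y_l+\delta_ld\in\mathcal Y$ and $f(x,\bar y_l+\delta_ld)<f(x,\bar y_l)-\rho(\delta_l)$, move to such a point and set $\delta_{l+1}=\phi_l\delta_l$ with $\phi_l\ge1$.
3. Otherwise stay, and set $\delta_{l+1}=\theta_l\delta_l$ with $0<\theta_l<\theta_M<1$.
4. If $\delta_{l+1}<\epsilon$, return $\bar y(x,y,\epsilon):=\bar y_l$ and $\bar{\mathcal F}(x,y,\epsilon):=F(x,\bar y_l)$.

**Algorithm 2 (upper level).** The input is $x_0\in\mathcal X$, $y_0\in\mathcal Y$, $\Delta_0>0$ and $\epsilon_{-1}>0$. For $k=0,1,\dots$:

1. Set $\epsilon_k=\gamma_k\epsilon_{k-1}$ with $0<\gamma_k<\gamma_M<1$. If $k\ge1$, set $y_k=\bar y(x_{k-1},y_{k-1},\epsilon_{k-1})$.
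2. Choose a poll set $\mathcal D_k$. For $d\in\mathcal D_k$ with $x_k+\Delta_kd\in\mathcal X$, the *computed decrease* is
$$q_k(d):=\bar{\mathcal F}(x_k,y_k,\epsilon_{k-1})-\bar{\mathcal F}(x_k+\Delta_kd,y_k,\epsilon_k).$$
3. *Successful iteration.* If $q_k(d)>\psi(\Delta_k)$ for some such $d$, choose one and call it $d_k$. Set $x_{k+1}=x_k+\Delta_kd_k$ and $\Delta_{k+1}=\Phi_k\Delta_k$ with $\Phi_k\ge1$.
4. *Unsuccessful iteration.* Otherwise set $x_{k+1}=x_k$ and $\Delta_{k+1}=\Theta_k\Delta_k$ with $0<\Theta_k<\Theta_M<1$.

These are the algorithms of [15], with the misprinted feasibility tests read as membership in $\mathcal Y$ and $\mathcal X$. The outer stopping test is removed so that limit points make sense. A *run* is an infinite sequence $\{x_k\}$ produced in this way, so every call of Algorithm 1 in a run terminates. Termination is automatic if $\rho(t)>0$ for $t>0$, since each success lowers $f(x,\cdot)$ by at least $\rho(\epsilon)$ on a compact set.

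## 4 Convergence Analysis

### 4.1 Lower level algorithm

The error bound in [15] is quoted from a theorem on unconstrained problems. To cover the constraint set $\mathcal Y$, we use the following condition.

**(A1)** *We have $\rho(t)=O(t^2)$ as $t\downarrow0$, and there are constants $\theta_m,K>0$, common to all calls, with the following properties. First, $\theta_l\ge\theta_m$. Second, if $\bar y$ and $\delta$ are the point and the step of the last iteration, then each unit vector $u$ with $\bar y+\delta u\in\mathcal Y$ can be written as*

$$
u=\sum_i\lambda_id_i+w,\qquad\lambda_i\ge0,\quad\sum_i\lambda_i\le K,\quad\|w\|\le K\delta,
$$

*where the $d_i$ belong to the last poll set, $\|d_i\|\le K$ and $\bar y+\delta d_i\in\mathcal Y$.*

Suppose that the last poll is entirely feasible and its directions have length at most $\beta_M$, as in the unconstrained case. Then the representation exists with $w=0$, because the convex hull of the poll set contains the ball of radius $\kappa_m\beta_m$. For an arbitrary $\mathcal Y$, it can be enforced by taking $\beta_m\le1$ and adding to each poll a finite $\delta_l$-net of the feasible unit vectors. See [11] for related work on polling under convex constraints.

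**Proposition 4.1** *Let Assumption 2.1 and (A1) hold, and let $X\subset\mathcal X$ be bounded. There is a constant $M$ such that every output of Algorithm 1 with $x\in X$ and $\epsilon\le\epsilon_{-1}$ satisfies*

$$
|\bar{\mathcal F}(x,y,\epsilon)-\mathcal F(x)|\le M\epsilon. \tag{4.1}
$$

**Proof.** The last iteration is unsuccessful, and $\delta<\epsilon/\theta_m$. Since $F$ is Lipschitz on $X\times\mathcal Y$, it suffices to show that $R:=\|\bar y-y(x)\|=O(\delta)$ uniformly in $x\in X$. We may assume $R>\delta$. Then $u:=(y(x)-\bar y)/R$ satisfies $\bar y+\delta u\in\mathcal Y$, so it has the representation in (A1).

Let $g:=\nabla_yf(x,\bar y)$, and let $L$ be a Lipschitz constant of $\nabla_yf$ on $X\times\mathcal Y$. The failure of the poll gives

$$
-\rho(\delta)\le f(x,\bar y+\delta d_i)-f(x,\bar y)\le\delta g^Td_i+\tfrac12LK^2\delta^2 .
$$

Therefore, by (2.2),

$$
\mu R\le-g^Tu\le K\Big(\frac{\rho(\delta)}{\delta}+\tfrac12LK^2\delta\Big)+K\|g\|\delta=O(\delta).\qquad■
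$$

### 4.2 Upper level algorithm

The descent cone and its aperture are taken in [15] from [9]; see also [10]. We extend them to boundary points of $\mathcal X$ by means of hypertangent directions [3].

**Definition 4.2** *Let $x\in\mathcal X$.*

(a) *A vector $d$ is hypertangent at $x$ if $x'+td'\in\mathcal X$ for all $x'\in\mathcal X$ near $x$, all $d'$ near $d$ and all small $t>0$.*

(b) *The descent cone $C(x)$ consists of the hypertangent vectors $d$ with $\mathcal F^o(x;d)<0$.*

(c) *The aperture $\varphi(x)$ is the supremum of the angles $\omega\in[0,\pi]$ for which $C(x)\supset\{d\ne0: w^Td\ge\|d\|\cos\omega\}$ for some unit vector $w$. It is $0$ if $C(x)$ is empty.*

The remaining conditions are as follows.

**(A2)** *$\psi(t)>0$ for $t>0$.*

**(A3)** *All directions in $\mathcal D_k$ have length at most $\tau_M$, and $\liminf_k\kappa(\mathcal D_k)>\cos\varphi(x)$ at every nonstationary $x\in\mathcal X$.*

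**(A4)** *$\Theta_m:=\inf_k\Theta_k>0$ and $\epsilon_{k-1}/\Delta_k\to0$.*

**(A5)** *Either polling is complete, meaning that $d_k$ always maximizes $q_k$, or $\Phi_m:=\inf_k\Phi_k>1$.*

**Remark 4.3** Condition (A2) is used in the proof of [15, Lemma 4.6]. Condition (A3) is a pointwise form of the hypothesis of [15, Lemma 4.5], which the proof of Theorem 4.7 there invokes. Condition (A4) holds whenever $\sup_k\gamma_k<\inf_k\Theta_k$, because $\Delta_k\ge\Theta_m^k\Delta_0$. The inequality in (A3) holds in each of the following cases.

(i) $\mathcal X=\mathbb R^n$, and either $n=1$ or $\mathcal F$ is continuously differentiable. Here $\varphi(x)\ge\pi/2$ at nonstationary points, so the bound $\kappa(\mathcal D_k)\ge\varrho_m$ suffices.

(ii) $\mathcal X$ is convex with nonempty interior, and $\kappa(\mathcal D_k)\to1$. Indeed, if $x$ is nonstationary, continuity of $\mathcal F^o(x;\cdot)$ gives $z\in\operatorname{int}\mathcal X$ with $\mathcal F^o(x;z-x)<0$. For $d$ near $z-x$ and $x'\in\mathcal X$ near $x$, we have $x'+d\in\mathcal X$, and hence $x'+td\in\mathcal X$ for $0\le t\le1$. So the cone $C(x)$ contains a ball, and $\varphi(x)>0$.

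Thus, when $\mathcal X$ is convex with nonempty interior, (A1)–(A5) can always be met by a choice of parameters.

We write $B(x,r)$ for the closed ball with center $x$ and radius $r$.

**Lemma 4.4** *Let Assumption 2.1 and (A3) hold, and let $\bar x\in\mathcal X$ be nonstationary. There are $\alpha,r>0$ such that, for all large $k$, some $d\in\mathcal D_k$ satisfies*

$$
x+td\in\mathcal X,\qquad\mathcal F(x+td)\le\mathcal F(x)-2\alpha t
$$

*for all $x\in\mathcal X\cap B(\bar x,r)$ and $0<t\le r$.*

**Proof.** By (A3), there are a unit vector $w$ and an angle $\omega$ with $\cos\omega<\liminf_k\kappa(\mathcal D_k)$ such that the compact set

$$
Q:=\{d:\ \tau_m\le\|d\|\le\tau_M,\ w^Td\ge\|d\|\cos\omega\}
$$

lies in $C(\bar x)$. This set meets $\mathcal D_k$ for all large $k$, so it suffices to find $\alpha,r$ that work for every $d\in Q$.

If there were none, we could find $x^j\to\bar x$ in $\mathcal X$, $t^j\downarrow0$ and $d^j\to d\in Q$ such that, for each $j$, either $x^j+t^jd^j\notin\mathcal X$ or $\mathcal F(x^j+t^jd^j)-\mathcal F(x^j)>-t^j/j$. The first is impossible for large $j$, because $d$ is hypertangent. In the second, replacing $d^j$ by $d$ changes the left side by $o(t^j)$, by Lemma 2.2. Hence $\mathcal F^o(\bar x;d)\ge0$, which contradicts $d\in C(\bar x)$. ■

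**Theorem 4.5** *Let Assumption 2.1 and (A1)–(A4) hold, and let $\{x_k\}$ be a bounded run of Algorithm 2.*

(a) *Infinitely many iterations are unsuccessful, and every limit point of the corresponding subsequence is Clarke stationary.*

(b) *If (A5) also holds, then every limit point of $\{x_k\}$ is Clarke stationary.*

**Proof.** *Step 1: a monotone quantity.* Take $M$ from Proposition 4.1 for the points of $\mathcal X$ within distance $\tau_M$ of some iterate, and put $e_k:=2M\epsilon_{k-1}$. Then $q_k(d)$ is within $e_k$ of the true decrease $\mathcal F(x_k)-\mathcal F(x_k+\Delta_kd)$ whenever $d=d_k$ or $\Delta_k\le1$. The $e_k$ decay geometrically, so we may define

$$
V_k:=\mathcal F(x_k)+\sum_{j\ge k}e_j .
$$

At an unsuccessful iteration, $V_k-V_{k+1}=e_k\ge0$. At a successful one,

$$
V_k-V_{k+1}\ge q_k(d_k)>\psi(\Delta_k). \tag{4.2}
$$

So $V_k$ is nonincreasing, and it converges because $\{x_k\}$ has a limit point. By (4.2), (A2) and the monotonicity of $\psi$,

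$$
\text{for each }t>0,\text{ only finitely many successful iterations have }\Delta_k\ge t. \tag{4.3}
$$

A success never shortens the step, so infinitely many iterations are unsuccessful.

*Step 2: late iterations near a nonstationary point succeed.* Let $\bar x\in\mathcal X$ be nonstationary. Take $\alpha,r$ from Lemma 4.4, with $r\le1$ so small that $\psi(t)<\alpha t$ on $(0,r]$. Write $B:=B(\bar x,r)$. We claim that, for all large $k$,

$$
x_k\in B\quad\Longrightarrow\quad\max_dq_k(d)\ge\alpha\Delta_k>\psi(\Delta_k), \tag{4.4}
$$

so that iteration $k$ is successful.

If $\Delta_k\le r$, then Lemma 4.4 and (A4) give a feasible $d\in\mathcal D_k$ with $q_k(d)\ge2\alpha\Delta_k-e_k\ge\alpha\Delta_k$, as required. The case $x_k\in B$, $\Delta_k>r$ does not occur for large $k$. Indeed, by (4.3), all late iterations with step above $\Theta_mr$ fail. The step would therefore contract, with the iterate unchanged, until it entered $(\Theta_mr,r]$. That iteration would then both fail and succeed.

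This proves (4.4), and part (a) follows.

*Step 3: the run cannot leave the ball.* Assume (A5), and suppose that the nonstationary point $\bar x$ is a limit point. Take a large $k$ with $\|x_k-\bar x\|\le r/2$. Some later iteration fails, so by (4.4) the run leaves $B$. Let $x_{j+1}$ be the first iterate after $x_k$ outside $B$. Iterations $k,\dots,j$ are successful and together cover a distance of at least $r/2$. Hence

$$
\frac r{2\tau_M}\le\sum_{i=k}^j\Delta_i\le
\begin{cases}
(V_k-V_{j+1})/\alpha&\text{under complete polling, by (4.2) and (4.4)},\\[1mm]
\Delta_j\,\Phi_m/(\Phi_m-1)&\text{if }\Phi_m>1,\text{ since }\Delta_i\le\Phi_m^{\,i-j}\Delta_j .
\end{cases}
$$

As $k\to\infty$, the first bound tends to zero because $V_k$ converges, and the second does so by (4.3). This contradiction proves part (b). ■

**Remark 4.6** Compactness of the level set is not used. We assume boundedness instead, as the proof in [15] also does, because an inexact comparison can move the iterate out of the level set. Boundedness serves only to fix $M$ and to provide a limit point. If (4.1) holds with one constant on all of $\mathcal X$, the same proof gives part (b) for every run, bounded or not.

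## 5 Counterexamples

Each example below has a bounded run with a nonstationary limit point. Each satisfies Assumption 2.1 and four of the conditions (A1)–(A5). In each, $\mathcal X=\mathbb R^n$ and $\mathcal F$ is continuous and coercive, so all printed hypotheses of [15, Theorem 4.7] hold. Examples 5.1 and 5.5 satisfy (A1)–(A3), and so they also refute that theorem with its tacit assumptions included.

Unless stated otherwise, we take $\mathcal Y=[-1,1]$, $y_0=0$, complete polling, the coordinate directions and their negatives at both levels, and

$$
\rho(t)=\psi(t)=t^2,\qquad\theta_l=\Theta_k=\tfrac12,\qquad\gamma_k=\tfrac14,\qquad\phi_l=\Phi_k=1 .
$$

With these choices (A1) holds, since $u=\pm1$ is itself polled. Conditions (A3) and (A4) are checked by Remark 4.3.

### 5.1 Errors from the lower level

**Example 5.1 (without (A4))** Let $f=(y-x)^2$ and $F=x^2+y$, so that $\mathcal F(x)=x^2+x$ on $[-1,1]$. Take $x_0=0$, $\gamma_k=\frac12$ and $\Delta_0=\epsilon_0/2$.

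Suppose that $x_k=y_k=0$ and $\Delta_k=\epsilon_k/2$. Every call of Algorithm 1 in iteration $k$ starts at $0$, has $|x|\le\Delta_k$, and uses steps $\delta\ge\epsilon_k\ge2|x|$. Since $|\pm\delta-x|\ge|x|$, it never moves and returns $0$. Thus $q_k(\pm1)=-\Delta_k^2$, the iteration fails, and the same situation holds at $k+1$. Hence $x_k\equiv0$, although $\mathcal F'(0)=1$.

**Example 5.2 (without (A1))** Let $\mathcal Y=\{(s,s):|s|\le1\}$, $f=\|y-(x,x)\|^2$ and $F=x^2+y^{(1)}$, where $y^{(1)}$ is the first coordinate of $y$. Take $x_0=0$. The function $\mathcal F$ is the same as in Example 5.1. No coordinate step stays in $\mathcal Y$, so Algorithm 1 always returns $0$. Again $x_k\equiv0$.

### 5.2 Choices at the upper level

Here $f=y^2$ and $F$ does not depend on $y$, so all computed values are exact. The first two examples are of classical type [1, 8]. The third is a counterpart, for sufficient decrease, of a phenomenon found by Audet [1].

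**Example 5.3 (without (A2))** Let $\mathcal F(x)=x^2$, $\psi\equiv0$, $x_0=2$, $\Delta_0=1$ and $\mathcal D_k=\{\pm(2+3\cdot2^{-k-1})\}$. Every iteration succeeds, and $x_k=(-1)^k(1+2^{-k})$. The limit points $\pm1$ are not stationary.

**Example 5.4 (without (A3))** Let $\mathcal F(u,v)=2|u-v|+u+v+u^2+v^2$ and $x_0=(0,0)$. Every coordinate step from the origin increases $\mathcal F$, so $x_k\equiv(0,0)$. However, $\mathcal F^o((0,0);(-1,-1))=-2$.

**Example 5.5 (without (A5))** Let $\mathcal F(u,v)=v^2-u^4+u^6$ and $\psi(t)=t^4$. For $0\le u\le\frac12$ and $c\ge0$, put

$$
P(u,c):=\Big(u,\sqrt{c+h(u)^2}\Big),\qquad h(u):=u^2\sqrt{1-u^2}.
$$

Then $\mathcal F(P(u,c))=c$ and $0\le h'(u)\le1$. The run consists of rounds with steps $\Delta=\frac14,\frac18,\dots$, and the round with step $\Delta$ starts at $P(0,8\Delta^3)$.

The round begins with $1/\Delta$ moves. They take $u$ from $0$ to $\frac12$ and back in increments of $\Delta$, and each lowers $c$ by $7\Delta^4$. In one move, $v$ changes by at most $\sqrt7\Delta^2+\Delta\le2\Delta$. Each move is therefore $\Delta d$ with $1\le\|d\|\le\sqrt5$. We add this $d$ to the poll set and accept it, which is allowed because $7\Delta^4>\psi(\Delta)$.

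These moves end at $P(0,\Delta^3)=(0,\Delta^{3/2})$, where we poll only the coordinate directions. A horizontal step decreases $\mathcal F$ by $\Delta^4-\Delta^6<\psi(\Delta)$. A vertical step does not decrease it, since $\Delta^{3/2}\le\Delta/2$. So the iteration fails and the step is halved. As $\Delta^3=8(\Delta/2)^3$, we are at the start of the next round.

Every round visits $u=\frac12$, and $c\to0$. Hence $(\frac12,\frac{\sqrt3}8)$ is a limit point, and there $\partial\mathcal F/\partial v=\frac{\sqrt3}4\ne0$.

## 6 Conclusions

The convergence theorem of [15] is false as printed. Its conclusion does hold for bounded runs under Assumption 2.1 and (A1)–(A5), and the proof is short. The objective plus the remaining error budget decreases, late iterations near a nonstationary point succeed, and a string of late successes is too short to leave a ball. None of the five conditions can be deleted, although we do not claim that each is in its weakest form. The general ways of meeting (A1) and (A3) given here use poll sets of growing size, and cheaper choices for structured problems deserve further study.
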